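# Detecting changes in Hilbert space data without any separation of the eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the CUSUM test for a change in the mean of a Hilbert space valued time series, based on the first $d$ eigenelements of a Bartlett-type estimate of the long run covariance operator. Torgovitski (2015) derived its null limit under the single separation condition $\lambda_d>\lambda_{d+1}$. We remove this condition, although without it the principal subspace is not identifiable. We also bound the Kolmogorov distance to the limit in terms of $\lambda_d$, with no reference to any spacing, so that near ties and growing $d$ are covered. Two moments suffice, every bandwidth with $h\to\infty$ and $h=o(n)$ is admissible, and the dependence condition is weaker than $L^2$-$m$-approximability. It allows physical dependence coefficients of order $i^{-\beta}$ for any $\beta>1$. This exponent is critical: for $\beta<1$, tied eigenvalues can push the size of the test arbitrarily close to one.

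## 1. Introduction

A standard way to test for a change in the mean of functional data is to apply a multivariate CUSUM statistic to a few empirical principal component scores; see Berkes et al. (2009), Hörmann and Kokoszka (2010) and Aston and Kirch (2012). The null limit is pivotal, and its classical derivation assumes $\lambda_1>\dots>\lambda_{d+1}$. Building on Reimherr (2015), Torgovitski (2015, Theorem 4.3) showed that

$$\lambda_d>\lambda_{d+1}\tag{1.1}$$

is enough. That theorem is the closest predecessor of ours.

To our knowledge, the other null limit theorems for such statistics also require an identifiable principal subspace. Fremdt et al. (2014) let $d$ grow, for independent data with distinct eigenvalues and conditions on their spacings. Kirch, Ranošová and Wendler (2026, Theorem 3.2) assume distinct leading eigenvalues and consistent eigenvectors. Fully functional and ridge-type statistics avoid the issue, at the price of a non-pivotal limit (Aue et al., 2018; Kirch et al., 2026; Zhao and Feng, 2026).

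If (1.1) fails, the estimation error decides on which subspace the data are projected. This error comes from the same observations as the partial sums, so the test may suffer from a selection effect. We show that the effect vanishes under short range dependence, and that it can be severe otherwise.

The argument has two parts. First, the *empirical* eigenvalues are separated by at least the order $(h/n)^{1/2}$, even if the true ones coincide. Second, permuting long blocks of the sample changes the estimate by less than this order. The empirical subspace is therefore almost invariant under block permutations, and these generate the Brownian bridge.

Throughout, $H$ is an infinite dimensional, separable, real Hilbert space and $(x\otimes y)z=\langle y,z\rangle x$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $H$. For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product. For random elements, $\|Y\|_p=(E\|Y\|^p)^{1/p}$.

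Section 2 gives the model and Section 3 the result on empirical eigenvalues. The main theorem and the counterexample are in Section 4. Section 5 treats change-aligned components, and Section 6 contains the proofs.

## 2. Model and testing problem

We observe

$$\eta_i=g(i/n)\Delta+\varepsilon_i,\qquad 1\le i\le n,$$

where $\|\Delta\|=1$ and $g$ is piecewise Lipschitz. Under $H_0$ the function $g$ is constant. Under $H_A$ it is not almost everywhere constant.

The noise $\varepsilon_i=f(\zeta_i,\zeta_{i-1},\dots)$ is a measurable function of i.i.d. innovations, with $E\varepsilon_0=0$ and $E\|\varepsilon_0\|^2<\infty$. Fix a non-increasing function $\tau$ with

$$\|\varepsilon_0\mathbf 1\{\|\varepsilon_0\|>x\}\|_2\le\tau(x)\to0\qquad(x\to\infty).$$

For $i\ge1$ and $\ell\in\mathbb N\cup\{\infty\}$ put

$$\delta(i,\ell)=\big\|\varepsilon_i-E[\varepsilon_i\mid \zeta_t,\ t\notin(-\ell,0]]\big\|_2 .$$

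**Assumption 2.1.** There is a non-decreasing sequence $\Gamma$ such that

$$\sum_{i\le \ell}\delta(i,\infty)+\sum_{i>\ell}\delta(i,\ell)\le\Gamma(\ell)\quad(\ell\in\mathbb N),\qquad \sum_{\ell\ge1}\ell^{-3/2}\Gamma(\ell)<\infty .$$

**Remark 2.2.** The noise is $L^2$-$m$-approximable (Hörmann and Kokoszka, 2010) exactly when $\sum_i\delta(i,\infty)<\infty$. Since $\delta(i,\ell)\le\delta(i,\infty)$, this is the case of bounded $\Gamma$.

The physical dependence coefficients of Wu (2005) are $\sqrt2\,\delta(i,1)$, and the Efron–Stein inequality gives $\delta(i,\ell)^2\le\sum_{i\le j<i+\ell}\delta(j,1)^2$. If $\delta(i,1)=O(i^{-\beta})$ with $1<\beta<3/2$, we may thus take $\Gamma(\ell)=O(\ell^{3/2-\beta})$. Hence Assumption 2.1 holds for every $\beta>1$.

## 3. Generalized principal components and their spacings

Let $C_t=E[\varepsilon_0\otimes\varepsilon_t]$. The long run covariance operator $C=\sum_{t\in\mathbb Z}C_t$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenvectors $v_j$. Its Bartlett-type estimate with bandwidth $1\le h\le n$ is

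$$\hat C=\frac1n\sum_{i,j=1}^nK_{ij}\,(\eta_i-\bar\eta_n)\otimes(\eta_j-\bar\eta_n),\qquad K_{ij}=K\Big(\frac{i-j}h\Big).$$

The kernel $K$ is symmetric and bounded, has bounded support, and is continuous at $0$ with $K(0)=1$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the non-negative eigenvalues of $\hat C$, with any measurable choice of orthonormal eigenvectors $\hat v_j$. We abbreviate

$$b=\min\{h,n/h\},\qquad r=(h/n)^{1/2}.$$

Polynomial rates will be obtained under an optional condition:

**(P)** For some $a>0$, $\Gamma(\ell)=O(\ell^{1/2-a})$, $\tau(x)=O(x^{-a})$, and $K(x)=1+O(|x|^a)$ as $x\to0$.

The requirement on $\tau$ can be met whenever $E\|\varepsilon_0\|^p<\infty$ for some $p>2$.

**Definition 3.1.** A *modulus* is a bounded non-increasing function $\omega:(0,\infty)\to(0,\infty)$ that depends only on $(\Gamma,\tau,K)$ and tends to zero at infinity. If (P) holds, we require in addition that $\omega(x)=O(x^{-\kappa})$ for some $\kappa>0$.

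Constants $c$ likewise depend only on $(\Gamma,\tau,K)$.

**Theorem 3.2.** *Let $H_0$ and Assumption 2.1 hold. There are a constant $c$ and a modulus $\omega$ such that, for all $n$ and $h$, all $d$ with $\lambda_d>0$ and all $t>0$,*

$$P\big(\hat\lambda_d-\hat\lambda_{d+1}\le t\,(h/n)^{1/2}\big)\le c\,\lambda_d^{-9}\,\big(t+\omega(b)\big).$$

**Remark 3.3.** The scale cannot be enlarged at a tie, since $\|\hat C-C\|=O_P(r)$ for i.i.d. noise with four moments. For the splitting of tied eigenvalues in i.i.d. samples see Hall et al. (2009), and for spacing bounds in random matrix theory see Nguyen et al. (2017). A central limit theorem for $\hat C$ is known under more than four moments and faster decay of dependence (Berkes et al., 2016). With two moments it need not hold, and our proof does not use one.

## 4. Null behavior of the CUSUM statistic

With $S_k=n^{-1/2}\sum_{i\le k}(\eta_i-\bar\eta_n)$, the statistic is

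$$\hat T^{(d)}=\max_{1\le k<n}\Big(\sum_{j=1}^d\langle S_k,\hat v_j\rangle^2/\hat\lambda_j\Big)^{1/2},$$

where $\hat T^{(d)}=\infty$ if $\hat\lambda_d=0$. Let $\mathbb B$ be a standard Brownian bridge in $\mathbb R^d$ and $\mathcal B_d=\sup_{0\le x\le1}|\mathbb B(x)|$.

**Theorem 4.1.** *Let $H_0$ and Assumption 2.1 hold. There is a modulus $\omega$ such that, for all $n\ge2$, $1\le h\le n$ and all $d$ with $\lambda_d>0$,*

$$\sup_{x\in\mathbb R}\big|P(\hat T^{(d)}\le x)-P(\mathcal B_d\le x)\big|\le\frac{\omega(\min\{h,n/h\})}{\lambda_d}.\tag{4.1}$$

*In particular, if $h\to\infty$ and $h=o(n)$, then $\hat T^{(d)}\to\mathcal B_d$ in distribution for every fixed $d$ with $\lambda_d>0$. Under (P), the right side of (4.1) is at most $c\lambda_d^{-1}(1/h+h/n)^\kappa$ for some $\kappa>0$.*

**Remark 4.2.** The bound is uniform over all noise laws with the same $\Gamma$ and $\tau$. It therefore covers spacings that shrink with $n$ at any speed.

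It also covers growing $d$. Suppose that (P) holds, that $h$ and $n/h$ grow at least polynomially, and that $\lambda_j$ decays at most polynomially. Then the error tends to zero uniformly over $d\le n^{\kappa'}$ for some $\kappa'>0$. The exponents produced by the proof are small, and we do not claim that they are optimal.

The condition $\lambda_d>0$ cannot be omitted, because noise confined to $d-1$ dimensions gives $\hat\lambda_d=0$.

Torgovitski (2015) states his theorem for a generic estimate under (1.1) and four abstract conditions: summable covariances, consistency of the estimate, $\max_k\|S_k\|=O_P(1)$, and the limit $\mathcal B_d$ for the statistic built from the true eigenelements. He verifies these for Bartlett-type estimates under $L^2$-$m$-approximability, a setting contained in Theorem 4.1. The abstract conditions alone do not allow (1.1) to be dropped, and the exponent $1$ in Remark 2.2 cannot be lowered.

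**Proposition 4.3.** *Let $1/2<\beta<1$, $x>0$ and $\alpha>0$. There is a stationary martingale difference sequence $\varepsilon_i=f(\zeta_i,\zeta_{i-1},\dots)$ with all moments finite, $\lambda_1=\lambda_2=1$ and $\delta(i,1)=O(i^{-\beta})$, which has the following property. If $h\to\infty$ and $h=o(n^{2-2\beta})$, the four abstract conditions hold under $H_0$ for $d=1$, but*

$$\liminf_{n\to\infty}P(\hat T^{(1)}>x)\ge1-\alpha .$$

## 5. The change-aligned statistic

Torgovitski (2015) proposed to turn the first component towards the estimated change. Let $\hat k$ maximize $\|S_k\|$, let $\hat u=n^{-1/2}S_{\hat k}$, and let $\hat s\in\{-1,1\}$ be the sign of $\langle\hat v_1,\hat u\rangle$. For fixed $\gamma\in(0,1/2)$ set

$$\hat v_1'=(\hat v_1+n^\gamma\hat s\hat u)/\|\hat v_1+n^\gamma\hat s\hat u\| .$$

Replacing $\hat v_1$ by $\hat v_1'$ in $\hat T^{(d)}$ gives $\hat T^{(d)\prime}$.

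**Corollary 5.1.** *Let Assumption 2.1 hold. Under $H_0$, (4.1) holds for $\hat T^{(d)\prime}$, with a modulus that also depends on $\gamma$. Under $H_A$, $\hat T^{(d)\prime}\to\infty$ in probability if $h=o(n)$.*

The second assertion follows the argument of Torgovitski (2015, Theorem 5.2). For $d=1$, the choice recommended there, the only spectral condition left is $C\neq0$.

## Conclusion

Under short range dependence, the usual critical values of the principal component CUSUM test are asymptotically valid for every pattern of multiplicities among the positive eigenvalues. The test needs no modification, and the principal subspace need not be estimable. Under long range dependence in the volatility, ties can invalidate the test even though the noise is uncorrelated.

## 6. Proofs

Unless stated otherwise, $H_0$ and Assumption 2.1 are in force. Constants $c$ and moduli $\omega$ may change from line to line. Sums and positive powers of moduli are moduli, and so is $\omega_1(c/\omega_2(\cdot))$.

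We also use the following *balancing rule*. Let $\omega_1,\omega_2$ be moduli and $a>0$. For $x\ge1$ one can choose an integer $1\le m\le\lceil\sqrt x\,\rceil$ with

$$\omega_1(m)+m^a\omega_2(x)\le\omega(x).\tag{6.1}$$

Indeed, enlarge $\omega_2$ so that $\omega_2(x)\ge x^{-a}$ and take $m=\lceil\omega_2(x)^{-1/(2a)}\rceil$. The bound persists if $m$ is increased by a factor of at most two.

Since $\Gamma$ is non-decreasing,

$$\bar\Gamma(m):=\sum_{k\ge0}(2^km)^{-1/2}\Gamma(2^km)\le3\sum_{\ell\ge m}\ell^{-3/2}\Gamma(\ell)\le\omega(m).$$

In particular, $\Gamma(m)\le\sqrt m\,\omega(m)$. The first lemma rests on the usual decomposition into martingale differences (cf. Wu, 2005).

**Lemma 6.1.** *Let $\Theta=\tau(0)+\bar\Gamma(1)$ and $O_\ell=\ell^{-1/2}\max_{k\le\ell}\|\sum_{i=1}^k\varepsilon_i\|$.*

(a) *$\|\sum_ia_i\varepsilon_i\|_2\le\Theta|a|$ for real weights $a=(a_i)$, and $\|O_\ell\|_2\le2\Theta$.*

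(b) *$\sum_t\|C_t\|\le\Theta^2$, $\sum_{|t|\ge m}\|C_t\|\le\omega(m)$ and $\operatorname{tr}C\le\Theta^2$.*

(c) *$\|(O_\ell-R)_+\|_2\le\omega(R)$ for all $\ell$ and all $R\ge1$.*

(d) *$E\|\sum_{i=1}^na_i(\varepsilon_i\otimes\varepsilon_{i+t}-C_t)\|\le n(1+|t|)^{1/2}\omega(n)$ if all $|a_i|\le1$.*

*Proof.* Let $P_t=E[\,\cdot\mid\zeta_s,s\le t]-E[\,\cdot\mid\zeta_s,s<t]$ and $\pi_j=\|P_0\varepsilon_j\|_2$. Because $\delta(\cdot,\infty)$ is non-increasing,

$$\sum_{j\ge m}\pi_j^2=\|E[\varepsilon_m\mid\zeta_s,s\le0]\|_2^2\le\delta(m,\infty)^2\le(\Gamma(m)/m)^2 .$$

Cauchy–Schwarz on dyadic blocks gives $\sum_{j\ge m}\pi_j\le\bar\Gamma(m)$. Hence $\sum_{j\ge0}\pi_j\le\Theta$.

Now write $\varepsilon_i=\sum_{j\ge0}P_{i-j}\varepsilon_i$. Orthogonality and Doob's inequality, applied for each $j$, yield (a). The same decomposition gives $\|C_t\|\le\sum_j\pi_j\pi_{j+|t|}$, and thus the first two claims of (b). The trace bound follows from (a) and Fatou's lemma.

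For $L\ge1$, let $\varepsilon_i^*$ be the centered version of $E[\varepsilon_i\mathbf 1\{\|\varepsilon_i\|\le L\}\mid\zeta_{i-m+1},\dots,\zeta_i]$. Then $\|\varepsilon_i^*\|\le2L$ and $\|\varepsilon_0-\varepsilon_0^*\|_2\le\delta(m,\infty)+\tau(L)$. Splitting the sum at $j=m$, we obtain

$$\sum_j\|P_0(\varepsilon_j-\varepsilon_j^*)\|_2\le\sqrt m\,\|\varepsilon_0-\varepsilon^*_0\|_2+\bar\Gamma(m)\le2\bar\Gamma(m)+\sqrt m\,\tau(L)\le\omega(L),$$

where $m\le2L$ is chosen by (6.1).

Let $O^*_\ell$ be the analogue of $O_\ell$ for $\varepsilon^*$. As in (a), $\|O_\ell-O_\ell^*\|_2\le\omega(L)$. The partial sums of $\varepsilon^*$ are sums of $m$ martingales with increments bounded by $4L$, so Burkholder's inequality gives $\|O_\ell^*\|_4\le cL^2$. Since $(x-R)_+\le x^2/R$, the left side of (c) is at most $\omega(L)+cL^4/R$. Take $L=R^{1/5}$.

In (d), replacing $\varepsilon$ by $\varepsilon^*$ in the products and their means costs $n\omega(L)$. The new products are $(m+|t|)$-dependent and bounded by $4L^2$. Their centered sum has $L^2$ norm at most $cL^2(n(L+|t|))^{1/2}$. Take $L=n^{1/10}$. ∎

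By (b), $d\lambda_d\le\Theta^2$. We use this without further mention.

Given disjoint sets $I_u\subset\mathbb Z$, define the *decoupled* variables

$$\tilde\varepsilon_i=E[\varepsilon_i\mid\zeta_t,\ t\in I_u]\quad(i\in I_u),\qquad\tilde\varepsilon_i=0\quad(i\notin\textstyle\bigcup_uI_u),$$

and put $\rho_i=\varepsilon_i-\tilde\varepsilon_i$. The $\tilde\varepsilon_i$ are centered, and those belonging to different sets are independent.

**Lemma 6.2.** *Let $(a_{ij})$ be a finite real array whose rows and columns have Euclidean norm at most $a^*$.*

(a) *With the last sum taken over the indices occurring in the array,*
$$E\Big\|\sum_{i,j} a_{ij}(\varepsilon_i\otimes\varepsilon_j-\tilde\varepsilon_i\otimes\tilde\varepsilon_j)\Big\|\le2\Theta a^*\sum_i\|\rho_i\|_2 .$$

(b) *With both sums taken over $i\in I_u$, $j\notin I_u$,*
$$\Big\|\sum a_{ij}\,\tilde\varepsilon_i\otimes\tilde\varepsilon_j\Big\|_2^2\le\Theta^4\sum a_{ij}^2 .$$

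(c) *Let $I_u$ be an interval of length $\ell$ and $Z=\ell^{-1/2}\sum_{i\in I_u}\tilde\varepsilon_i$. Then $\sum_{i\in I_u}\|\rho_i\|_2\le\Gamma(\ell)$, $\|Z\|_2\le\Theta$, $\|(\|Z\|-R)_+\|_2\le\omega(R)$ and*

$$\sum_{i\in I_u}\big\|E[\tilde\varepsilon_i\otimes Z]-\ell^{-1/2}C\big\|\le\ell^{1/2}\omega(\ell).\tag{6.2}$$

*In particular, $\|E[Z\otimes Z]-C\|\le\omega(\ell)$.*

*Proof.* By independence, Jensen's inequality and Lemma 6.1(a), $\|\sum a_i\tilde\varepsilon_i\|_2\le\Theta|a|$. For (a), write the difference as $\rho_i\otimes\varepsilon_j+\tilde\varepsilon_i\otimes\rho_j$, sum first over the index not carried by $\rho$, and apply Cauchy–Schwarz.

The left side of (b) equals $\sum a_{ij}a_{i'j'}E\langle\tilde\varepsilon_i,\tilde\varepsilon_{i'}\rangle E\langle\tilde\varepsilon_j,\tilde\varepsilon_{j'}\rangle$. Both Gram matrices have operator norm at most $\Theta^2$, which proves (b).

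The first three claims of (c) follow from Assumption 2.1, Lemma 6.1 and Jensen's inequality. Finally, $\ell^{1/2}E[\tilde\varepsilon_i\otimes Z]=E[(\varepsilon_i-\rho_i)\otimes\sum_{k\in I_u}\varepsilon_k]$. Thus $\ell^{1/2}$ times the left side of (6.2) is at most

$$\sum_t\min\{\ell,|t|\}\|C_t\|+\Theta\ell^{1/2}\Gamma(\ell)\le\ell\,\omega(\ell).\qquad∎$$

**Lemma 6.3.** *Let $Q_\ell=\sum_{i,j=1}^{\ell}K_{ij}\,\varepsilon_i\otimes\varepsilon_j$. Then*

$$E\|Q_\ell\|\le c\ell,\qquad E\|n\hat C-Q_n\|\le ch,\qquad E\|\hat C-C\|\le\omega(b).$$

*Proof.* Say that $(i,j)$ has level $k$ if $i$ and $j$ lie in different halves of an interval $(u2^{k+1},(u+1)2^{k+1}]$. Each off-diagonal pair in $[1,\ell]^2$ has exactly one level, and $2^k<\ell$. At most $\ell2^{-k}$ intervals contribute to level $k$. At most $c\ell\min\{2^k,h^22^{-k}\}$ pairs of this level have $K_{ij}\ne0$.

Decouple along the dyadic intervals of length $2^k$. By Lemma 6.2(a), this costs $c2^{k/2}\Gamma(2^k)$ per contributing interval. Afterwards the contributions are independent and centered. By Lemma 6.2(b), the level $k$ part $Q^{(k)}_\ell$ therefore satisfies

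$$E\|Q^{(k)}_\ell\|\le c\ell\,2^{-k/2}\Gamma(2^k)+c\big(\ell\min\{2^k,h^22^{-k}\}\big)^{1/2}.$$

Summing over $2^k<\ell$ and adding the diagonal proves the first claim.

With $k_i=\sum_{j=1}^nK_{ij}=O(h)$, we have

$$n\hat C-Q_n=\sum_{i=1}^nk_i\,(\bar\varepsilon_n\otimes\bar\varepsilon_n-\varepsilon_i\otimes\bar\varepsilon_n-\bar\varepsilon_n\otimes\varepsilon_i).$$

The second claim follows from Lemma 6.1(a).

Let $m$ be a power of two. Use the bound above for the levels with $2^k\ge m$. The remaining pairs have $|i-j|<m$, and for them use Lemma 6.1(d). This gives

$$n^{-1}E\|Q_n-EQ_n\|\le c\bar\Gamma(m)+cr+m^{3/2}\omega(n),$$

and we balance by (6.1). The bias $\|EQ_n/n-C\|$ is at most $\sum_t|1-K(t/h)(1-|t|/n)_+|\,\|C_t\|$. Splitting at $|t|=\sqrt h$ bounds it by $\omega(h)$. ∎

The next proposition replaces a central limit theorem for $\hat C$. It says that, on the scale $r$, the law of $\hat C$ changes little under small shifts. The proof is an approximate integration by parts in the spirit of Stein's method. Perturbing the underlying law to rule out concentration is also the idea of Chatterjee (2019). Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators.

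**Proposition 6.4.** *Let $F:\mathcal S\to\mathbb R$ be differentiable with $|F|\le L_0$ and $\|\nabla F\|\le L_1$, and let $\nabla F$ be $L_2$-Lipschitz. For every $A\in\mathcal S$ with $\|A\|\le1$,*

$$\big|E\langle\nabla F(\hat C/r),CAC\rangle\big|\le cL_0+(L_1+L_2)\,\omega(b).$$

*Proof.* The left side is at most $cL_1$, so we may assume that $b$ is large. Put $X=(nh)^{-1/2}Q_n$. By Lemma 6.3, $E\|\hat C/r-X\|\le cr$. It therefore suffices to prove the claim with $X$ in place of $\hat C/r$.

Choose $a_0\in(0,1]$ with $K\ge1/2$ on $[-2a_0,2a_0]$, and let $\ell=\lfloor a_0h\rfloor$. The range $[1,n]$ contains $N=\lfloor n/(2\ell)\rfloor\asymp r^{-2}$ disjoint pairs of adjacent intervals of length $\ell$.

*Step 1: decomposition for one pair.* Fix a pair $I',I''$, let $I^0=\mathbb Z\setminus(I'\cup I'')$, and decouple along these three sets. Then $\rho_i=0$ to the left of the pair, and $\|\rho_i\|_2=\delta(t,2\ell)$ at distance $t$ to its right. Hence $\sum_i\|\rho_i\|_2\le3\Gamma(2\ell)$.

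Split the decoupled version of $X$ as

$$\tilde X=X_0+X'+X''+W .$$

Here $X_0$ collects the terms with both indices in $I^0$, and $W$ those with one index in $I'$ and the other in $I''$. The remaining terms involving $I'$ form $X'$, and those involving $I''$ form $X''$. Lemma 6.2 gives

$$E\|X-\tilde X\|\le r\,\omega(b),\qquad\|W\|_2\le cr .$$

Let $\mathcal F^0=\sigma(\zeta_t,t\in I^0)$. The part of $X'$ with both indices in $I'$ is independent of $\mathcal F^0$. Its expected norm is at most $cr$ by Lemmas 6.3 and 6.2(a). The other part of $X'$ has $L^2$ norm at most $cr$ by Lemma 6.2(b). Thus $E[\|X'\|\mid\mathcal F^0]$ has $L^2$ norm at most $cr$, and the same holds for $X''$. As $X'$ and $X''$ are independent given $\mathcal F^0$,

$$E\|X'\|+E\|X''\|\le cr,\qquad E\big[\|X'\|\|X''\|\big]\le cr^2,\qquad E\|X-X_0\|\le cr .$$

*Step 2: a score for the pair.* Let $Z',Z''$ be the normalized sums of Lemma 6.2(c) over $I',I''$. Project each onto the ball of radius $R\ge1$ and center it, obtaining $U',U''$. Put $\psi=\langle AU',U''\rangle$. Then

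$$|\psi|\le4R^2,\qquad\|\psi\|_2\le\Theta^2,\qquad\|\psi-\langle AZ',Z''\rangle\|_2\le\omega(R).$$

For $i\in I'$ and $j\in I''$, independence gives

$$E[\langle AZ',Z''\rangle\,\tilde\varepsilon_i\otimes\tilde\varepsilon_j]=E[\tilde\varepsilon_i\otimes Z']\,A\,E[\tilde\varepsilon_j\otimes Z'']^* .$$

Together with (6.2) and $\|W\|_2\le cr$, this yields

$$\|E[\psi W]-\mu\,CAC\|\le r(\omega(R)+\omega(b)),\qquad \mu=\frac{2}{\ell\sqrt{nh}}\sum_{i\in I',\,j\in I''}K_{ij}\asymp r .\tag{6.3}$$

The number $\mu$ is the same for all pairs.

*Step 3: expansion of $E[\psi F(X)]$.* Replacing $X$ by $\tilde X$ costs at most $R^2L_1r\,\omega(b)$.

The variable $\psi$ has conditional mean zero given the innovations outside $I'$, and also given those outside $I''$. It is therefore uncorrelated with $F(X_0)$, $F(X_0+X')$ and $F(X_0+X'')$. The mixed second difference of $F$ with increments $X',X''$ is at most $L_2\|X'\|\|X''\|$ in absolute value. Hence

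$$|E[\psi F(X_0+X'+X'')]|\le cR^2L_2r^2 .$$

With $V=\|X'\|+\|X''\|+\|W\|$, we also have

$$|F(\tilde X)-F(X_0+X'+X'')-\langle\nabla F(X_0),W\rangle|\le\|W\|\min\{2L_1,L_2V\}\le(L_1+L_2)\|W\|V^{1/2}.$$

By Cauchy–Schwarz, the expectation of the right side is at most $c(L_1+L_2)r^{3/2}$.

Finally, $X_0$ is independent of $(\psi,W)$, and $\|E\nabla F(X_0)-E\nabla F(X)\|\le cL_2r$. Using (6.3) and $r\le b^{-1/2}$, we arrive at

$$\big|E[\psi F(X)]-\mu\,E\langle\nabla F(X),CAC\rangle\big|\le r(L_1+L_2)\big(\omega(R)+R^2\omega(b)\big).$$

*Step 4: averaging over the pairs.* The scores of the $N$ pairs are independent and centered. Their average $\bar\psi$ satisfies $|E[\bar\psi F(X)]|\le L_0\Theta^2N^{-1/2}\le cL_0r$. Average the last display over the pairs, divide by $\mu$, and choose $R$ by (6.1). ∎

**Proof of Theorem 3.2.** Write $\lambda=\lambda_d$ and $X=\hat C/r$. Let $\epsilon=\omega(b)$ dominate the moduli in Lemma 6.3 and Proposition 6.4. The sum of the $d$ largest eigenvalues is a convex function with a kink at ties. We show that $X$ is rarely near this kink.

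Let $\mathcal P=\{P\in\mathcal S:0\le P\le I,\ \operatorname{tr}P\le d\}$. This set is closed and convex, and $\|P\|^2\le d$ on it. Define

$$\Lambda(T)=\max_{P\in\mathcal P}\langle P,T\rangle,\qquad\Lambda_u(T)=\max_{P\in\mathcal P}\{\langle P,T\rangle-u\|P\|^2/2\}\quad(u>0).$$

By Ky Fan's maximum principle, $\Lambda(X)=\sum_{j\le d}\hat\lambda_j/r$. The Moreau envelope $\Lambda_u$ satisfies $0\le\Lambda-\Lambda_u\le ud/2$. Its gradient is the metric projection of $T/u$ onto $\mathcal P$, so it is bounded by $\sqrt d$ and is $1/u$-Lipschitz.

For $0<s\le1$, $\|A\|\le1$ and $\bar A=CAC$, put

$$D_A=\Lambda(X+s\bar A)+\Lambda(X-s\bar A)-2\Lambda(X)\ge0 .$$

*Upper bound.* For $0\le y\le s$ let $F_y(T)=\Lambda_u(T+y\bar A)-\Lambda_u(T+(y-s)\bar A)$. Proposition 6.4 applies with $L_0=c\sqrt d\,s$, $L_1=2\sqrt d$ and $L_2=2/u$. Moreover,

$$D_A\le ud+F_s(X)-F_0(X)=ud+\int_0^s\langle\nabla F_y(X),\bar A\rangle\,dy .$$

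The choice $u=s^2$ gives

$$ED_A\le cd\,(s^2+\epsilon/s).\tag{6.4}$$

*Lower bound.* Let $P_\pm$ be the projection onto the span of $\hat v_1,\dots,\hat v_{d-1}$ and $\hat v_d\pm\hat v_{d+1}$. Use $P_+$ and $P_-$, in the more favorable order, as candidates in $\Lambda(X+s\bar A)$ and $\Lambda(X-s\bar A)$. This gives

$$D_A\ge2s\,|\langle AC\hat v_d,C\hat v_{d+1}\rangle|-(\hat\lambda_d-\hat\lambda_{d+1})/r .\tag{6.5}$$

Let $p\le4\Theta^2/\lambda$ be the number of eigenvalues of $C$ above $\lambda/4$. For $j,k\le p$ set $A_{jk}=(v_j\otimes v_k+v_k\otimes v_j)/2$.

Suppose that $\|\hat C-C\|\le\lambda/8$ and $\hat\lambda_d-\hat\lambda_{d+1}\le\lambda/8$. Then $C\hat v_d$ and $C\hat v_{d+1}$ have norm at least $5\lambda/8$. Their coordinate vectors $x,y\in\mathbb R^p$ with respect to $v_1,\dots,v_p$ therefore have norm at least $\lambda/4$. Consequently,

$$\sum_{j,k\le p}\langle A_{jk}C\hat v_d,C\hat v_{d+1}\rangle^2=\tfrac14\sum_{j,k}(x_jy_k+x_ky_j)^2\ge\tfrac12|x|^2|y|^2\ge\tfrac12(\lambda/4)^4 .$$

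One of these inner products is thus at least $c_1\lambda^3$ in absolute value, for a constant $c_1>0$. Decrease $c_1$ so that also $c_1\lambda^3\le\lambda/8$.

It follows from (6.5) that, if $\|\hat C-C\|\le\lambda/8$ and $\hat\lambda_d-\hat\lambda_{d+1}\le c_1\lambda^3sr$, then $D_{A_{jk}}\ge c_1\lambda^3s$ for some $j,k\le p$. Markov's inequality and (6.4) give

$$P(\hat\lambda_d-\hat\lambda_{d+1}\le c_1\lambda^3sr)\le\frac{8\epsilon}\lambda+\frac{cp^2d\,(s^2+\epsilon/s)}{\lambda^3s}\le c\lambda^{-6}(s+\epsilon/s^2).$$

Take $s=\max\{t/(c_1\lambda^3),\epsilon^{1/3}\}$. If this exceeds one, the assertion is trivial for $c$ large enough. ∎

**Lemma 6.5.** *For $x\in\mathbb R$ and $0<y\le1$, $P(x\le\mathcal B_d\le x+y)\le c\sqrt d\,y$.*

*Proof.* It suffices to treat $x>0$. Let $\sigma$ be the first time that $|\mathbb B|$ equals $x$. By time reversal, the probability is at most $2P(\sigma\le1/2,\ \mathcal B_d\le x+y)$.

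Given the path up to $\sigma\le 1/2$, the coordinate of $\mathbb B$ along $\mathbb B(\sigma)$ is a scalar bridge from $x$ to $0$ of duration $1-\sigma$. It stays below $x+y$ with probability $1-\exp(-2y(x+y)/(1-\sigma))\le4y(x+y)$. We obtain the bound

$$8y(x+y)P(\mathcal B_d\ge x)\le8y(E\mathcal B_d+1)\le c\sqrt d\,y.\qquad∎$$

**Proof of Theorem 4.1.** Write $\lambda=\lambda_d$. Block permutations are known in change point analysis as a resampling device (Kirch, 2007). Here they serve only as a tool of proof.

*Step 1: a permutation invariant estimate.* Let $M=JN$ with integers $J\ge2$, $N\ge1$ and $M^2\le n$. Put $\ell=\lfloor n/M\rfloor$. Divide $[1,M\ell]$ into consecutive intervals $I_{ju}$ of length $\ell$, where $j\le J$ and $u\le N$, in lexicographic order. Decouple along them. Then

$$\sum_{i=1}^n\|\rho_i\|_2\le M\Gamma(\ell)+M\Theta\le M\sqrt n\,\omega(n).\tag{6.6}$$

The decoupled blocks are i.i.d., and

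$$\tilde C=\frac1n\sum_{j,u}\ \sum_{i,i'\in I_{ju}}K_{ii'}\,\tilde\varepsilon_i\otimes\tilde\varepsilon_{i'}$$

is a symmetric function of them. At most $ch^2$ pairs with $K_{ii'}\ne0$ connect a given block with its complement. Hence Lemmas 6.2 and 6.3 give

$$E\|\hat C-\tilde C\|\le\frac cn\big(h+\sqrt h\,M\sqrt n\,\omega(n)+Mh\big)\le Mr\,\omega(b).\tag{6.7}$$

Fix $\epsilon=\omega(b)\ge b^{-1/2}$ dominating the moduli in (6.7), Lemma 6.3 and Theorem 3.2. We may assume $\epsilon\le1/16$ and $\epsilon^{1/2}\le\lambda$, since otherwise (4.1) is trivial for a suitable modulus. From now on let $M\le\epsilon^{-1/4}$. Then $M\le n^{1/8}$ and $E\|\tilde C-C\|\le2\epsilon^{3/4}$.

*Step 2: exchange of the eigenelements.* Let $(\tilde\lambda_j,\tilde v_j)$ be ordered eigenelements of $\tilde C$, chosen as measurable functions of $\tilde C$. Define $\Psi:H\to\mathbb R^d$ by

$$\Psi x=\big(\tilde\lambda_j^{-1/2}\langle x,\tilde v_j\rangle\big)_{j\le d}\quad\text{if }\tilde\lambda_d\ge\lambda/2,$$

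and $\Psi=0$ otherwise. Its operator norm is at most $(2/\lambda)^{1/2}$.

Put $\vartheta=\epsilon^{1/2}r\le\lambda$ and

$$\mathcal E=\big\{\|\hat C-C\|\le\lambda/4,\ \ \hat\lambda_d-\hat\lambda_{d+1}>\vartheta,\ \ \|\hat C-\tilde C\|\le\epsilon^{1/8}\vartheta/4\big\}.$$

By Theorem 3.2, (6.7) and Markov's inequality, $P(\mathcal E^c)\le c\lambda^{-9}\epsilon^{1/8}$.

On $\mathcal E$, let $\varphi(x)=0$ for $x\le\hat\lambda_d-3\vartheta/4$ and $\varphi(x)=x^{-1/2}$ for $x\ge\hat\lambda_d-\vartheta/4$, with linear interpolation in between. Since $\hat\lambda_d-\vartheta/4\ge\lambda/2$, we have $\operatorname{Lip}(\varphi)\le c\lambda^{-1/2}/\vartheta$. Weyl's inequality shows that $\hat T^{(d)}=\max_k\|\varphi(\hat C)S_k\|$ and $|\Psi x|=\|\varphi(\tilde C)x\|$.

For $T,T'\in\mathcal S$ with complete eigensystems $(\mu_i,e_i)$ and $(\mu'_j,e'_j)$,

$$\|\varphi(T)-\varphi(T')\|^2=\sum_{i,j}(\varphi(\mu_i)-\varphi(\mu_j'))^2\langle e_i,e'_j\rangle^2\le\operatorname{Lip}(\varphi)^2\|T-T'\|^2 .$$

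Let $\phi:[0,\infty]\to[0,1]$ be 1-Lipschitz on $[0,\infty)$. As $E\max_k\|S_k\|\le c$, we conclude that

$$\big|E\phi(\hat T^{(d)})-E\phi(\max_k|\Psi S_k|)\big|\le c\lambda^{-9}\epsilon^{1/8}.\tag{6.8}$$

*Step 3: discretization.* Put

$$Y_{ju}=n^{-1/2}\sum_{i\in I_{ju}}\tilde\varepsilon_i,\qquad\bar Y_u=\frac1J\sum_jY_{ju},\qquad V_j=\sum_u\sum_{j'\le j}(Y_{j'u}-\bar Y_u),$$

so that $V_0=V_J=0$. For $0\le k<n$ let $j=j(k)=\lfloor Jk/n\rfloor$ and $k_j=jN\ell$. Then $0\le k-k_j\le2n/J$ and

$$\sqrt n\,(S_k-V_j)=\sum_{k_j<i\le k}\varepsilon_i-\Big(\frac kn-\frac jJ\Big)\sum_{i=1}^n\varepsilon_i+\sum_{i=1}^{k_j}\rho_i-\frac jJ\sum_{i=1}^n\rho_i .$$

For non-negative variables $O^{(1)},\dots,O^{(m)}$ with $\|(O^{(i)}-R)_+\|_2\le\omega(R)$, the choice $R=m^{1/4}$ gives

$$m^{-1/2}\big\|\max_iO^{(i)}\big\|_2\le m^{-1/2}R+\omega(R)\le\omega(m).\tag{6.9}$$

Apply this with $m=J$ and Lemma 6.1(c) to the first sum. Use Lemma 6.1(a) for the second and (6.6) for the last two. This gives $E\max_k\|S_k-V_{j(k)}\|\le\omega(J)+M\omega(n)$. We may suppose that $\epsilon$ was chosen to dominate this last modulus $\omega(n)$, which does not depend on $J$ or $N$. Thus

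$$E\big|\max_k|\Psi S_k|-\max_j|\Psi V_j|\big|\le c\lambda^{-1/2}\big(\omega(J)+\epsilon^{3/4}\big).\tag{6.10}$$

Lemma 6.2(c) and (6.9) also give $E\max_{j,u}\|Y_{ju}\|\le\omega(M)$ and $E\sum_{j,u}\|Y_{ju}\|^2\le\Theta^2$. By Hölder's inequality,

$$E\Big(\sum_{j,u}\|Y_{ju}\|^3\Big)^{1/3}\le\omega(M).\tag{6.11}$$

*Step 4: permutation and Gaussian approximation.* Let $\sigma_1,\dots,\sigma_N$ be independent uniform permutations of $\{1,\dots,J\}$, independent of the data. The blocks are i.i.d. and $\Psi$ is a symmetric function of them. Therefore $(\Psi V_j)_{j\le J}$ has the same law as $\sum_u\xi_u$, where

$$\xi_u=\Big(\Psi\sum_{j'\le j}(Y_{\sigma_u(j'),u}-\bar Y_u)\Big)_{j\le J}\in\mathbb R^{Jd}.$$

Given the data, the $\xi_u$ are independent and centered, with $|\xi_u|\le\beta_u:=c(J/\lambda)^{1/2}\sum_j\|Y_{ju}\|$. By the covariance formula for sampling without replacement, their sum has the same conditional covariance as

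$$\mathcal N=\big((\Psi\Sigma\Psi^*)^{1/2}\,\mathbb B(j/J)\big)_{j\le J}.$$

Here $\mathbb B$ is independent of the data, and

$$\Sigma=\frac J{J-1}\sum_{j,u}(Y_{ju}-\bar Y_u)\otimes(Y_{ju}-\bar Y_u)=\sum_{j,u}Y_{ju}\otimes Y_{ju}-\frac1{J-1}\sum_u\sum_{j\ne j'}Y_{ju}\otimes Y_{j'u}.$$

The function $\Phi(x_1,\dots,x_J)=\phi(\max_j|x_j|)$ is 1-Lipschitz. Gaussian smoothing at scale $y$ changes it by at most $y\sqrt{Jd}$ and bounds its third directional derivatives by $c/y^2$. Lindeberg's replacement argument, conditionally on the data, bounds the difference between the means of $\Phi(\sum_u\xi_u)$ and $\Phi(\mathcal N)$ by

$$\inf_{y>0}\Big\{2y\sqrt{Jd}+cy^{-2}\sum_u\beta_u^3\Big\}\le c\Big(Jd\sum_u\beta_u^3\Big)^{1/3}.$$

Since $(\sum_j\|Y_{ju}\|)^3\le J^2\sum_j\|Y_{ju}\|^3$, (6.11) yields

$$\big|E\phi(\max_j|\Psi V_j|)-E\Phi(\mathcal N)\big|\le d^{1/3}\lambda^{-1/2}J^{3/2}\omega(M).\tag{6.12}$$

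*Step 5: the covariance.* In the off-diagonal part of $\Sigma$, terms belonging to different unordered pairs of blocks are orthogonal. This part thus has $L^2$ norm at most $cM^{-1/2}$.

The diagonal part is $(\ell/n)\sum_{j,u} Z_{ju}\otimes Z_{ju}$, with i.i.d. $Z_{ju}$ as in Lemma 6.2(c). Truncation at radius $R=M^{1/8}$ shows that its expected distance from its mean is at most $\omega(R)+R^2M^{-1/2}$. Its mean is within $\omega(M)$ of $C$, because $\ell\ge M$ and $1-1/M\le M\ell/n\le1$. Hence $E\|\Sigma-\tilde C\|\le\omega(M)+2\epsilon^{3/4}$.

Outside an event of probability at most $4\epsilon^{3/4}/\lambda$ we have $\tilde\lambda_d\ge\lambda/2$. Then $\Psi\tilde C\Psi^*=I_d$, so $(\Psi\Sigma\Psi^*)^{1/2}$ is within $2\|\Sigma-\tilde C\|/\lambda$ of $I_d$ in operator norm. Also $E\mathcal B_d\le c\sqrt d$, and the modulus of continuity of $\mathbb B$ over steps $1/J$ has mean at most $c\sqrt d\,J^{-1/4}$. Therefore

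$$|E\Phi(\mathcal N)-E\phi(\mathcal B_d)|\le c\sqrt d\,\lambda^{-1}\big(\omega(M)+\epsilon^{3/4}+J^{-1/4}\big).\tag{6.13}$$

*Step 6: choice of the parameters.* Adding (6.8), (6.10), (6.12) and (6.13) gives

$$|E\phi(\hat T^{(d)})-E\phi(\mathcal B_d)|\le c\lambda^{-9}\big(\epsilon^{1/8}+\omega(J)+J^{3/2}\omega(M)\big).$$

Let $x=\epsilon^{-1/4}/2\ge1$. By (6.1) there is an integer $J\in[2,2x]$ for which $\omega(J)+J^{3/2}\omega(x)$ is bounded by a modulus in $x$, and hence in $b$. With $N=\lfloor2x/J\rfloor$ we have $x\le M\le2x$. The right side above is then at most $\lambda^{-9}\omega(b)$.

Now approximate indicators of half-lines by ramps of width $y\le1$. By Lemma 6.5, the left side of (4.1) is at most $\lambda^{-9}\omega(b)/y+c\sqrt d\,y$. Taking $y=\min\{1,\omega(b)^{1/2}\}$ bounds it by $\lambda^{-9}\omega(b)$, with a new modulus. The left side of (4.1) is at most one, so it does not exceed its own ninth root. This proves (4.1). ∎

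**Proof of Proposition 4.3.** Let $z_i$ be i.i.d. standard normal variables and put

$$G_i=\sum_{j\ge1}j^{-\beta}z_{i-j},\qquad s(y)=\big(1+\tfrac12\sin y\big)^{1/2},\qquad e_i=s(G_i)z_i .$$

Take $p\ge2$ independent copies $(G_{ik},e_{ik})_{i\in\mathbb Z}$ and orthonormal $w_1,\dots,w_p\in H$. Set $\varepsilon_i=\sum_ke_{ik}w_k$. We identify the span of the $w_k$ with $\mathbb R^p$.

This is a stationary ergodic martingale difference sequence with all moments finite and $C=C_0=I_p$. Since $s$ is Lipschitz, $\delta(i,1)=O(i^{-\beta})$. The martingale invariance principle gives the two abstract conditions on partial sums. Consistency of $\hat C$ will follow from (6.14).

As $s$ is bounded, orthogonality of martingale differences shows that

$$n\hat C=\operatorname{diag}\Big(\sum_{i=1}^n s(G_{ik})^2\Big)_{k\le p}+O_P(\sqrt{nh}).$$

Let $c_t=\operatorname{Cov}(G_0,G_t)$ and $a=e^{-c_0/2}$. Then $0\le c_t\to0$ and $\sum_{i,j\le n}c_{i-j}\asymp n^{3-2\beta}$. The sequence $\sin G_i-aG_i$ is centered with autocovariances $a^2(\sinh c_t-c_t)=o(c_t)$. Its sum over $i\le n$ is therefore $o_P(n^{3/2-\beta})$. With $\xi_{nk}=n^{\beta-3/2}\sum_{i=1}^nG_{ik}$, the bandwidth condition gives

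$$n^{\beta-1/2}(\hat C-I_p)=\tfrac a2\operatorname{diag}(\xi_{n1},\dots,\xi_{np})+o_P(1).\tag{6.14}$$

Let $U_{nk}=\langle S_{\lfloor n/2\rfloor},w_k\rangle$. Suppressing $k$, write $\xi_n=n^{-1/2}\sum_{t\le n}q_{nt}z_t$. The weights are uniformly bounded, and $n^{-1}\sum_tq_{nt}^2$ has a finite positive limit. Uniformly in $1\le t\le n$,

$$q_{nt}=q(t/n)+o(1),\qquad q(y)=(1-y)^{1-\beta}/(1-\beta).$$

Apply the martingale central limit theorem to linear combinations of $U_n$ and $\xi_n$. The conditional variances converge by the ergodic theorem, and Lyapunov's condition holds. Thus $(U_{nk},\xi_{nk})_{k\le p}$ converges to i.i.d. centered Gaussian pairs $(U_k,\xi_k)$. Since $q$ is strictly decreasing,

$$\operatorname{Cov}(U_k,\xi_k)=Es(G_0)\int_0^1\big(\mathbf 1\{y\le\tfrac12\}-\tfrac12\big)q(y)\,dy>0 .$$

The index $k^*=\arg\max_k\xi_k$ is almost surely unique. By (6.14) and the continuous mapping theorem,

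$$\hat T^{(1)}\ge|\langle S_{\lfloor n/2\rfloor},\hat v_1\rangle|/\hat\lambda_1^{1/2}\ \longrightarrow\ |U_{k^*}|\quad\text{in distribution}.$$

Gaussian regression shows that $U_{k^*}$ has the law of $\varrho\max_{k\le p}\xi_k+Z$. Here $\varrho>0$, $Z$ is an independent centered normal variable, and neither $\varrho$ nor the law of $Z$ depends on $p$. Hence $P(|U_{k^*}|>x)\ge1-\alpha$ for large $p$. ∎

**Proof of Corollary 5.1.** We have $\|\hat v_1'-\hat v_1\|\le2n^\gamma\|\hat u\|$. Under $H_0$, on the event $\|\hat C-C\|\le\lambda_d/2$, it follows that

$$|\hat T^{(d)\prime}-\hat T^{(d)}|\le c\lambda_d^{-1/2}n^{\gamma-1/2}\max_k\|S_k\|^2 .$$

Put $y=n^{(\gamma-1/2)/2}$. By Lemmas 6.1(a) and 6.3, the two statistics are within $y$ of each other outside an event of probability at most $\omega(b)/\lambda_d+c\lambda_d^{-1/2}y$. Theorem 4.1 and Lemma 6.5 give the first claim.

Under $H_A$, Lemma 6.1(a) shows that, in probability,

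$$\|\hat u\|\to\sup_{0\le x\le1}\Big|\int_0^xg-x\int_0^1g\Big|>0 .$$

Moreover, $\hat\lambda_1\le c(h/n)\sum_i\|\eta_i-\bar\eta_n\|^2=O_P(h)$. Evaluating the first component at $\hat k$ gives

$$\hat T^{(d)\prime}\ge\Big(\frac n{\hat\lambda_1}\Big)^{1/2}\frac{n^\gamma\|\hat u\|^2}{1+n^\gamma\|\hat u\|}\to\infty$$

in probability. ∎
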